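\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fil}{\mathscr{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}
\title{Sharp Regret of Thompson Sampling for Partially Observable\\ Contextual Bandits with Any Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially observable contextual bandit, arms are chosen from noisy linear measurements of their features. For Gaussian features, Park and Faradonbeh bounded the regret of Thompson Sampling by $O(d\sqrt{\log N}\log T)$ as the horizon $T$ grows, where $d$ is the dimension and $N$ is the number of arms. We determine the optimal regret, up to universal constants, for every horizon, number of arms, signal strength, and sensing matrix of rank at least three. Thompson Sampling attains it, after a short initialization in one corner of the parameter range. The answer contains a regime in which the factor $\sqrt{\log N}$ disappears. In particular, for bounded optimal rewards the worst-case regret has order $\min\{T,\sqrt{dT\min\{d,\log N\}}\}$, with no logarithm of time. The gain is due to posterior sampling: in the same regime, the greedy policy can lose a factor $\sqrt d$.
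\end{abstract}

\section{Introduction}\label{sec:1}

In a contextual bandit, a decision-maker repeatedly chooses one of $N$ arms, each described by a $d$-dimensional context, and learns from the rewards how the context components should be weighted. Recommendation is a standard application~\cite{li}. There, contexts are measured with error, and the pool of candidates can be far larger than the number of features.

Thompson Sampling~\cite{thompson} selects the arm that is best for a random draw from a posterior distribution. Its analysis for arbitrary contexts uses an inflated posterior~\cite{agrawal}. For a fixed smooth and strongly convex action set, Abeille et al.~\cite{abeille} remove the inflation and obtain regret $d\sqrt T$ up to a logarithmic factor. On the sphere, the order $d\sqrt T$ is optimal~\cite{rt}.

Random contexts permit logarithmic or poly-logarithmic regret~\cite{gz}, often without deliberate exploration~\cite{bastani,kimoh}. For independent Gaussian contexts, Han et al.~\cite{han} give worst-case and signal-dependent bounds that are proportional to $\sqrt{\log N}$ and tight up to powers of $\log T$. They assume that $N$ is polynomial in $d$ and that $T\ge d^2$. Singhvi et al.~\cite{singhvi} find the limiting Bayes regret when $N$ is fixed and $T$ is proportional to $d$. In that limit the greedy policy is optimal and Thompson Sampling loses at most a factor of two. They note that growing pools of arms may change this conclusion.

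Noisy contexts are studied in~\cite{kim,jose}, among others. Our starting point is the work of Park and Faradonbeh~\cite{pf21}, who apply Thompson Sampling to filtered Gaussian contexts. For a square non-singular sensing matrix, their main theorem states that
\begin{equation}\label{eq:old}
\Reg(T)=O\big(d\sqrt{\log N}\,\log T\big).
\end{equation}
Their argument lets $T\to\infty$ with all other quantities fixed. Their later finite-time results give a high-probability bound of order $Nd^{3/2}$ times logarithms for the greedy policy~\cite{pf22}, and poly-logarithmic bounds for arm-specific parameters~\cite{pf24}.

These results do not identify how the regret depends jointly on the horizon, the number of arms, and the signal. We find this dependence. Let $m$ be the rank of the sensing matrix, $s^2$ the variance of the part of an arm's reward that its measurement predicts, and $v$ the remaining variance. The optimal regret has order
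\begin{equation}\label{eq:rate}
\mathcal R(T)=\sqrt{\log N}\;\min\left\{sT,\;\; sm+\frac{mv}{s}\log\left(1+s\sqrt{\frac{T}{v(m+\log N)}}\right)\right\}.
\end{equation}
As $T\to\infty$, this recovers \eqref{eq:old} and shows that no policy improves its order uniformly over the parameters. At finite horizons it can be much smaller. When $\log N$ exceeds both $m$ and $Ts^2/v$, the last term in \eqref{eq:rate} contributes order $m\sqrt{vT}$, regardless of $N$. Our upper bound applies to the algorithm of~\cite{pf21} as it stands, holds with high probability, and involves no condition number. The lower bound applies to all policies.

The main step shows that $t$ rounds of Thompson Sampling provide, in every direction, the information of about $t+\sqrt{vt\log N}/s$ independent samples. We draw on several earlier ideas. The decomposition of the selected context is from~\cite{pf21}. Square-root growth of information on curved action sets appears in~\cite{banerjee}, and the benefit of curvature for sampling in~\cite{abeille}. Smoothing directions to control a smallest eigenvalue follows~\cite{oliveira,mourtada}. The lower bound combines the van Trees method~\cite{gill,gz} with the observation of~\cite{rt} that information orthogonal to the parameter costs regret.

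Section~\ref{sec:2} states the problem and Section~\ref{sec:3} the algorithm. Section~\ref{sec:4} contains the upper and lower bounds. Section~\ref{sec:5} works out two examples, and Section~\ref{sec:6} concludes. Auxiliary proofs are in the Appendix.

We write $L=\log N$ and $\|x\|_V^2=x^\top Vx$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Positive constants $c,C$ may change between occurrences. They depend only on the number $\kappa$ introduced in Section~\ref{sec:4}, and are universal in statements that do not involve $\kappa$. The relation $f\asymp g$ means $cg\le f\le Cg$.

\section{Problem statement}\label{sec:2}

At time $t$, each of $N\ge2$ arms has a hidden context $x_i(t)\sim\Nor(0,\Sigma_x)$ in $\mathbb R^d$, with $\Sigma_x\succ0$. Its output and reward are
\[
y_i(t)=Ax_i(t)+\varepsilon_{y_i}(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\varepsilon_{r_i}(t),
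\]
where $\varepsilon_{y_i}(t)\sim\Nor(0,\Sigma_y)$, $\varepsilon_{r_i}(t)\sim\Nor(0,\sigma^2)$, and $\sigma>0$. All contexts and noises are independent. The matrices $A,\Sigma_x,\Sigma_y$ are known, and $\mu_*$ is unknown. We allow $A$ to be rectangular, of any rank $m\ge1$, and assume that $A\Sigma_xA^\top+\Sigma_y$ is invertible.

A policy sees all current outputs, selects an arm $a(t)$, and receives the reward of that arm. The conditional mean of a context given its output is
\[
\widehat x_i(t)=Dy_i(t),\qquad D=\Sigma_xA^\top(A\Sigma_xA^\top+\Sigma_y)^{-1}.
\]
As in~\cite{pf21}, the benchmark knows $\mu_*$ and sees the same outputs. Thus
\[
\Delta_t=\max_i\widehat x_i(t)^\top\mu_*-\widehat x_{a(t)}(t)^\top\mu_*,\qquad \Reg(T)=\E\sum_{t=1}^T\Delta_t .
\]

Write the covariance of $\widehat x_i(t)$ as $SS^\top$, where $S\in\mathbb R^{d\times m}$ has full column rank. Then $\widehat x_i(t)=Sz_i(t)$ for observed vectors $z_i(t)\sim\Nor(0,I_m)$. The residual $x_i(t)-\widehat x_i(t)$ is Gaussian and independent of the outputs, with covariance $\Sigma_{xy}=\Sigma_x-SS^\top$. Consequently,
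\begin{equation}\label{eq:model}
r_i(t)=z_i(t)^\top\theta+\xi_i(t),\qquad \theta=S^\top\mu_*,\qquad \xi_i(t)\sim\Nor(0,v),\qquad v=\sigma^2+\mu_*^\top\Sigma_{xy}\mu_*,
\end{equation}
with $\xi_i(t)$ independent of the outputs. Put $s=\|\theta\|$. If $s=0$, every policy has zero regret, so we assume $s>0$ and set $u=\theta/s$. We abbreviate $z_t=z_{a(t)}(t)$ and $\xi_t=\xi_{a(t)}(t)$. The sigma-field $\Fil_t$ records the observations and the randomization of the policy through time $t$.

\section{Reinforcement Learning Algorithm}\label{sec:3}

Algorithm~\ref{algo} maintains a ridge regression of the rewards on the filtered contexts, and samples around its estimate. Its inputs are an initial mean $\mu_0$, a matrix $\Sigma\succ0$, and a sampling variance $\rho>0$. The choice $\mu_0=0$, $\rho=1$ is the algorithm of~\cite{pf21}. Setting $\rho=0$ gives the greedy policy, which we consider only in Section~\ref{sec:5}.

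\begin{algorithm}[h]
\caption{Thompson Sampling with filtered contexts}\label{algo}
\begin{algorithmic}[1]
\State $B(1)=\Sigma^{-1}$, $\widehat\mu(1)=\mu_0$
\For{$t=1,2,\dots$}
\State Draw $\widetilde\mu(t)\sim\Nor(\widehat\mu(t),\rho B(t)^{-1})$
\State Play $a(t)=\argmax_i\widehat x_i(t)^\top\widetilde\mu(t)$ and observe $r_{a(t)}(t)$
\State $B(t+1)=B(t)+\widehat x_{a(t)}(t)\widehat x_{a(t)}(t)^\top$
\State $\widehat\mu(t+1)=B(t+1)^{-1}\big(B(t)\widehat\mu(t)+\widehat x_{a(t)}(t)r_{a(t)}(t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

To express the algorithm in the coordinates of \eqref{eq:model}, let $V_t=(S^\top B(t)^{-1}S)^{-1}$, $\widehat\theta_t=S^\top\widehat\mu(t)$, and $\widetilde\theta_t=S^\top\widetilde\mu(t)$. The Sherman--Morrison formula gives
\[
V_{t+1}=V_t+z_tz_t^\top,\qquad \widehat\theta_{t+1}=\widehat\theta_t+V_{t+1}^{-1}z_t\big(r_{a(t)}(t)-z_t^\top\widehat\theta_t\big).
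\]
Also, $\widetilde\theta_t=\widehat\theta_t+\sqrt\rho\,V_t^{-1/2}\zeta_t$ for fresh vectors $\zeta_t\sim\Nor(0,I_m)$. These recursions can be started from any $V_1\succ0$ and $\widehat\theta_1$. With
\[
G_t=\sum_{\tau<t}z_\tau z_\tau^\top,\qquad U_t=\sum_{\tau<t}z_\tau\xi_\tau,\qquad \delta_t=\widetilde\theta_t-\theta,
\]
they yield
\begin{equation}\label{eq:error}
V_t=V_1+G_t,\qquad V_t\delta_t=U_t+V_1(\widehat\theta_1-\theta)+\sqrt\rho\,V_t^{1/2}\zeta_t .
\end{equation}

The choice of arm depends only on the components of the $z_i(t)$ along $w_t=\widetilde\theta_t/\|\widetilde\theta_t\|$. Therefore,
\begin{equation}\label{eq:selected}
z_t=M_tw_t+g_t,
\end{equation}
where, given $\Fil_{t-1}$ and $\widetilde\theta_t$, the variable $M_t$ is a maximum of $N$ independent standard normals and $g_t\sim\Nor(0,I_m-w_tw_t^\top)$ is independent of it. We write $c_N=\E M_t$.

\section{Analysis of Algorithm~\ref{algo}}\label{sec:4}

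We first find how fast the algorithm accumulates information, then bound its regret, and finally prove a matching lower bound. Fix $\kappa\ge1$ with $v\le\kappa\rho$. Let $\lambda_t$ be the smallest eigenvalue of $V_t$, and put
\[
b=\rho^{-1}\|\widehat\theta_1-\theta\|_{V_1}^2\le\rho^{-1}\|\mu_0-\mu_*\|_{\Sigma^{-1}}^2 .
\]
The inequality follows from $S(S^\top\Sigma S)^{-1}S^\top\preceq\Sigma^{-1}$. For real $t,p>0$, define
\begin{equation}\label{eq:defs}
n_t=t+\frac{\sqrt{\rho Lt}}{s},\qquad h_t=t(m+L),\qquad \chi(p)=\frac{L}{n_p+\lambda_1},\qquad F(p)=\sum_{t=1}^T\min\left\{1,\frac{\rho p}{s^2n_t}\right\}.
\end{equation}
The first lemma, proved in the Appendix, collects properties of \eqref{eq:selected} that are uniform in $N$. Throughout, $q=1/100$.

\begin{lemma}\label{lem:basic}
(a) We have $c_N\asymp\sqrt L$. For independent standard normals $Y_1,\dots,Y_N$, $\E\exp(\max_iY_i^2/(CL))\le2$.

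(b) There is a universal $\eta\in(0,1)$ such that, for every vector $x$ determined by $\Fil_{t-1}$ and $\widetilde\theta_t$,
\[
\Prob\Big((x^\top z_t)^2<\eta\big(\|x\|^2+L(x^\top w_t)^2\big)\,\Big|\,\Fil_{t-1},\widetilde\theta_t\Big)\le q.
\]

(c) For each $t\ge2$, with probability at least $1-3e^{-ct}$,
\begin{equation}\label{eq:trace}
ch_t\le\tr G_t\le Ch_t,\qquad \sum_{\tau<t}\|g_\tau\|^2\le Cmt.
\end{equation}
\end{lemma}

We use three further tools. The first is the self-normalized inequality~\cite[Theorem~1]{abbasi}. For deterministic $\Lambda\succ0$ and $a>0$, with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:self}
\|U_t\|^2_{(G_t+\Lambda)^{-1}}\le v\big(\log\det(I+\Lambda^{-1}G_t)+2a\big)\quad\text{for all }t.
\end{equation}
Second, apply $2x^\top y-\|x\|_W^2\le\|y\|^2_{W^{-1}}$ with $x=\delta_t$, $y=V_t\delta_t$, and $W=V_t+\Lambda$. By \eqref{eq:error}, for every $\Lambda\succ0$,
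\begin{equation}\label{eq:key}
\|\delta_t\|_{V_t}^2\le\|\delta_t\|_\Lambda^2+3\big(\|U_t\|^2_{(G_t+\Lambda)^{-1}}+\rho b+\rho\|\zeta_t\|^2\big).
\end{equation}
Third, if adapted indicators satisfy $\E[I_\tau|\Fil_{\tau-1}]\le a$, then iterated conditioning and Markov's inequality give
\begin{equation}\label{eq:count}
\E\exp\Big(\sum_{\tau<t}I_\tau\Big)\le e^{2at},\qquad \Prob\Big(\sum_{\tau<t}I_\tau>3at\Big)\le e^{-at}.
\end{equation}

The next result shows that $n_t$ acts as a sample size. Its first term comes from the randomness of the contexts, and its second from posterior sampling.

\begin{theorem}\label{thm:1}
There are $c_0>0$ and $C_0\ge10$, depending only on $\kappa$, with the following property. Let $p\ge m+b$, and call a time $t$ \emph{mature} if
\[
t\ge C_0\,p\log(2+\chi(p))\qquad\text{and}\qquad s^2n_t\ge C_0\rho p.
\]
With probability at least $1-e^{-p}$, both $\lambda_t\ge c_0n_t$ and \eqref{eq:trace} hold at all mature times.
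\end{theorem}

\begin{proof}
Dividing the rewards, $\theta$, and $\widehat\theta_1$ by $\sqrt\rho$, we may assume $\rho=1$ and $v\le\kappa$. Fix a mature $t$ and put $\beta_t=\min\{t,s^2n_t\}$. We will show that
\begin{equation}\label{eq:single}
\Prob(\lambda_t<cn_t)\le Ce^{-c\beta_t},
\end{equation}
with constants that do not depend on $C_0$ once $C_0$ is large. This is immediate if $n_t\le\lambda_1$, so assume $n_t>\lambda_1$. We work on the event \eqref{eq:trace}.

Since $t\ge p$, we have $L/n_t\le2\chi(p)$. Also, $tL/n_t\le s^2n_t$. The function $m\mapsto m\log(3+a/m)$ is increasing for $a\ge0$, so
\[
\omega:=m\log\Big(2+\frac{h_t}{mn_t}\Big)\le p\log\Big(3+\frac{tL}{pn_t}\Big)
\le p\min\left\{\log\Big(3+\frac{s^2n_t}{p}\Big),\ \log(2+\chi(p))+\log\Big(3+\frac{2t}p\Big)\right\}.
\]
Maturity therefore implies
\begin{equation}\label{eq:small}
p+\omega\le\epsilon\beta_t,
\end{equation}
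where $\epsilon$ can be made arbitrarily small by increasing $C_0$. We choose $\epsilon$ after all other constants below.

\emph{Step 1: few samples are long.} This step is needed only when $t\le L/s^2$, in which case $n_t\le2\sqrt{Lt}/s$. We show that, except with probability $Ce^{-c\beta_t}$, at most $7qt$ rounds $\tau<t$ have $\|\delta_\tau\|>2s$.

By \eqref{eq:trace} and concavity, $\log\det(I+G_t/n_t)\le C\omega\le C\epsilon\beta_t$. Apply \eqref{eq:self} with $\Lambda=n_tI$ and $a=\beta_t/(4\kappa)$. Next, Markov's inequality, Lemma~\ref{lem:basic}(b), and \eqref{eq:count} show that, except with probability $2e^{-qt}$, all but $6qt$ rounds $\tau<t$ satisfy
\[
\|\zeta_\tau\|^2\le m/q,\qquad (\delta_\tau^\top z_\tau)^2\ge\eta L(\delta_\tau^\top w_\tau)^2 .
\]
Consider such a round with $\|\delta_\tau\|>2s$. For small $\epsilon$, \eqref{eq:key} and \eqref{eq:small} give
\[
\|\delta_\tau\|^2_{V_\tau}\le n_t\|\delta_\tau\|^2+3\beta_t\le2n_t\|\delta_\tau\|^2 .
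\]
Moreover, $\delta_\tau^\top\widetilde\theta_\tau\ge\|\delta_\tau\|^2/2$ and $\|\widetilde\theta_\tau\|\le3\|\delta_\tau\|/2$, so $\delta_\tau^\top w_\tau\ge\|\delta_\tau\|/3$. By Cauchy--Schwarz,
\[
\|z_\tau\|^2_{(G_\tau+n_tI)^{-1}}\ge\frac{(\delta_\tau^\top z_\tau)^2}{\|\delta_\tau\|^2_{G_\tau+n_tI}}\ge\frac{\eta L}{27n_t}.
\]
This round thus increases $\log\det(I+G_\tau/n_t)$ by at least $c\min\{1,L/n_t\}$. The number of such rounds is at most
\[
C\epsilon\beta_t(1+n_t/L)\le C\epsilon(t+s^2n_t^2/L)\le5C\epsilon t\le qt,
\]
as claimed. In all but $7qt$ rounds, then, $\|\widetilde\theta_\tau\|\le3s$.

\emph{Step 2: every direction is explored.} For a fixed $x\in\mathbb R^m$, let $I_\tau(x)$ be the indicator of
\[
(x^\top z_\tau)^2<\eta\left(\|x\|^2+\frac{q^2L\,\|x\|^2_{V_\tau^{-1}}}{\|\widetilde\theta_\tau\|^2}\right).
\]
Given $\Fil_{\tau-1}$, the variable $x^\top\widetilde\theta_\tau$ is normal with standard deviation $\|x\|_{V_\tau^{-1}}$. Its absolute value is below $q\|x\|_{V_\tau^{-1}}$ with probability at most $q$. Hence $\E[I_\tau(x)|\Fil_{\tau-1}]\le2q$, by Lemma~\ref{lem:basic}(b).

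Let $\gamma=c_1n_t/h_t$, with $c_1$ chosen below. Define $\pi=\Nor(0,(\gamma+1/m)I)$ and, for a unit vector $x_0$, $\pi_{x_0}=\Nor(x_0,\gamma I)$. By \eqref{eq:small}, for small $\epsilon$,
\[
\mathrm{KL}(\pi_{x_0}\|\pi)=\frac m2\log\Big(1+\frac1{m\gamma}\Big)\le qt .
\]
By \eqref{eq:count}, Fubini's theorem, and Markov's inequality, $\int\exp(\sum_{\tau<t}I_\tau)\,d\pi\le e^{5qt}$ except with probability $e^{-qt}$. On that event, the entropy inequality $\int f\,d\pi_{x_0}\le\mathrm{KL}(\pi_{x_0}\|\pi)+\log\int e^fd\pi$ gives
\[
\int\sum_{\tau<t}I_\tau\,d\pi_{x_0}\le6qt\qquad\text{for all unit vectors }x_0 .
\]

Take $x_0$ to be an eigenvector of $V_t$ for $\lambda_t$. The set $\{x:x^\top x_0\ge1\}$ has $\pi_{x_0}$-measure $1/2$. On it, $\|x\|\ge1$ and $\|x\|^2_{V_\tau^{-1}}\ge(x^\top x_0)^2/\|x_0\|^2_{V_\tau}\ge1/\lambda_t$. Now measure pairs $(\tau,x)$ by the product of counting measure and $\pi_{x_0}$. From the pairs with $x^\top x_0\ge1$, remove those with $I_\tau(x)=1$. If $t\le L/s^2$, also remove the exceptional rounds of Step~1. The remaining measure is at least $(t-1)/2-13qt\ge t/4$. Hence
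\[
\lambda_t+Cc_1n_t\ge\|x_0\|_{G_t}^2+\gamma\tr G_t=\int\sum_{\tau<t}(x^\top z_\tau)^2\,d\pi_{x_0}(x)
\ge\frac{\eta t}4\left(1+\frac{q^2L}{9s^2\lambda_t}\mathbf 1\{t\le L/s^2\}\right).
\]
Suppose $\lambda_t\le n_t$. Then the right side is at least $c_2n_t$ for a universal $c_2$: use $t\ge n_t/2$ if $t>L/s^2$, and $tL/s^2\ge n_t^2/4$ otherwise. Choosing $c_1$ so that $Cc_1\le c_2/2$ proves \eqref{eq:single}.

Finally, let $t_1$ be the first mature time, and apply \eqref{eq:single} at the times $2^jt_1$, $j\ge0$. Since $\beta_{2t}\ge\sqrt2\beta_t$ and $\beta_{t_1}\ge C_0p\log2$, the failure probabilities sum to at most $e^{-p}/2$ for large $C_0$. Monotonicity of $\lambda_t$ and $n_{2t}\le2n_t$ cover the intermediate times. The failure probabilities of \eqref{eq:trace} over $t\ge t_1$ also sum to at most $e^{-p}/2$.
\end{proof}

We now state the regret bound.

\begin{theorem}\label{thm:2}
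For every $T\ge1$ and $p\ge m+b$, with probability at least $1-4e^{-p}$, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:upper}
\sum_{t=1}^T\Delta_t\le Cs\sqrt{\log N}\left[p\log(2+\chi(p))+\sum_{t=1}^T\min\left\{1,\frac{\rho p}{s^2t+s\sqrt{\rho t\log N}}\right\}\right].
\end{equation}
The same bound, with $p=m+b$, holds for $\Reg(T)$.
\end{theorem}

To interpret the bound, take $\rho=v=1$ and $p\asymp m$. The first term is a start-up cost that does not depend on $T$. The sum has up to three phases. Until time $m^2/(s^2(m+L))$, each round costs order $s\sqrt L$. If $L>m$, a second phase lasts until time $L/s^2$, with cost $m/\sqrt t$ per round. In this phase, adding arms makes a wrong direction more costly, but it also makes each sampled direction more informative, and the two effects cancel. Afterwards the cost is $m\sqrt L/(st)$, which is the phase described by \eqref{eq:old}.

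\begin{proof}
Again assume $\rho=1$. Put
\[
P=I-uu^\top,\qquad X_t=\frac{\tr(PG_t)}{n_t},\qquad \ell_t=\|w_t-u\|^2\le4\min\Big\{1,\frac{\|\delta_t\|^2}{s^2}\Big\},\qquad H=\sum_{t=1}^T\ell_t .
\]
We work on the event of Theorem~\ref{thm:1}. All expectations and tail probabilities below are computed without conditioning on it.

\emph{Step 1: $H$ controls the regret and $X_t$.} Condition on $\Fil_{t-1}$ and $\widetilde\theta_t$. By \eqref{eq:selected}, the mean of $\Delta_t$ is $c_Ns(1-u^\top w_t)=c_Ns\ell_t/2$. Since the selected arm maximizes $z_i(t)^\top w_t$,
\[
0\le\Delta_t\le2s\max_i|z_i(t)^\top(u-w_t)|=2s\sqrt{\ell_t}\,\max_i|Y_i|
\]
for independent standard normals $Y_i$. Use $e^a\le1+a+a^2e^a$ for $a\ge0$, Lemma~\ref{lem:basic}(a), and $\ell_t\le4$. These bound the conditional mean of $\exp(\Delta_t/(s\sqrt L))$ by $e^{C\ell_t}$. The same lemma and Jensen's inequality bound that of $\exp(\ell_tM_t^2/(CL))$ by $e^{\ell_t}$. Markov's inequality for the two resulting supermartingales shows that, except with probability $2e^{-p}$,
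\begin{equation}\label{eq:H}
\sum_{t\le T}\Delta_t\le Cs\sqrt L\,(H+p),\qquad \sum_{t\le T}\ell_tM_t^2\le CL(H+p).
\end{equation}
We have $\|Pz_t\|^2\le2\ell_tM_t^2+2\|g_t\|^2$. Together with \eqref{eq:trace}, this gives
\begin{equation}\label{eq:X}
X_t\le C\big(m+L(H+p)/n_t\big)\qquad\text{for mature }t\le T.
\end{equation}

\emph{Step 2: $X_t$ controls the error.} Fix a mature $t$. Much more information accumulates along $u$ than across it, so an isotropic $\Lambda$ in \eqref{eq:self} would lose a logarithm. We use a family of anisotropic matrices instead. For any $x$, the identities $(u^\top x)u=x-Px$ and $\tr G_t=\|u\|^2_{G_t}+\tr(PG_t)$ imply
\[
(u^\top x)^2\tr G_t\le2\|x\|^2_{G_t}+3\tr(PG_t)\|x\|^2\le(2+3X_t/c_0)\|x\|^2_{V_t}.
\]
For integers $j\ge1$, define the deterministic matrices
\[
\Lambda_j=c_3\big(n_tI+j^{-1}h_tuu^\top\big).
\]
If $c_3$ is small, then $\Lambda_j\preceq V_t/2$ for $j=\lceil1+X_t\rceil$. For this $j$, apply Hadamard's inequality in an orthonormal basis containing $u$. With $\log(1+a)\le\sqrt a$ and Cauchy--Schwarz, it gives
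\[
\log\det(I+\Lambda_j^{-1}G_t)\le\log(1+Cj)+C\sqrt{mX_t}.
\]
To account for the random choice of $j$, let
\[
W_t=\sup_{j\ge1}\left[\frac{1}{2v}\|U_t\|^2_{(G_t+\Lambda_j)^{-1}}-\frac12\log\det(I+\Lambda_j^{-1}G_t)-2\log j\right]_+,\qquad K_t=W_t+\|\zeta_t\|^2 .
\]
A union bound in \eqref{eq:self} gives $\Prob(W_t>a)\le2e^{-a}$. Since $\zeta_t$ is independent of $W_t$, we have $\E e^{K_t/4}\le\frac53\,2^{m/2}\le e^p$. Now \eqref{eq:key}, with $j=\lceil1+X_t\rceil$, yields
\begin{equation}\label{eq:delta}
n_t\|\delta_t\|^2\le c_0^{-1}\|\delta_t\|^2_{V_t}\le C\big(p+K_t+\sqrt{pX_t}\big).
\end{equation}

\emph{Step 3: solving for $H$.} Write $F=F(p)$ and $\chi=\chi(p)$, and let $\sum'$ denote a sum over mature $t\le T$. At most $C_0p\log(2+\chi)+C_0F$ times up to $T$ are not mature. Also, $\sum'p/(s^2n_t)\le F$.

If there are mature times, let $\overline K$ be the average of their $K_t$, with weights proportional to $1/n_t$. By convexity, $\E e^{\overline K/4}\le e^p$, so $\overline K\le8p$ except with probability $e^{-p}$. Substituting \eqref{eq:X} into \eqref{eq:delta} and summing, we obtain
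\[
H\le C\Big(p\log(2+\chi)+F+\sqrt{H+p}\;\frac{\sqrt{pL}}{s^2}\sum\nolimits'n_t^{-3/2}\Big).
\]
Because $n_\tau\ge\sqrt{L\tau}/s$, we have $\sum_{\tau\le t}n_\tau^{-3/2}\le4(s^2/L)^{3/4}t^{1/4}\le4(s^2/L)\sqrt{n_t}$. Hence
\[
\frac{pL}{s^4}\Big(\sum\nolimits'n_t^{-3/2}\Big)^2\le\frac{2pL}{s^4}\sum\nolimits'n_t^{-3/2}\sum_{\tau\le t}n_\tau^{-3/2}\le8\sum\nolimits'\frac{p}{s^2n_t}\le8F .
\]
So $H\le C\big(p\log(2+\chi)+F+\sqrt{F(H+p)}\big)$, which implies $H+p\le C\big(p\log(2+\chi)+F\big)$. By \eqref{eq:H}, this proves \eqref{eq:upper}. The four failure probabilities total at most $4e^{-p}$.

For $a\ge1$, we have $\chi(ap)\le\chi(p)$ and $F(ap)\le aF(p)$. Thus the right side of \eqref{eq:upper} grows by at most a factor $a$ when $p$ does. Integrating the tail bound over $a\ge1$ proves the statement about $\Reg(T)$.
\end{proof}

We turn to the lower bound. Partial observation creates a difficulty here: the variance $v$ depends on $\mu_*$, so a policy can also learn from the spread of the rewards. We therefore construct a large family of parameters on which $v$ is constant.

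\begin{theorem}\label{thm:3}
Let $m\ge3$ and $s>0$. There is a probability distribution on parameters $\mu_*$, all having signal $s$ and a common noise variance $v$, such that for every $N\ge2$, every $T\ge1$, and every policy, the average of $\Reg(T)$ is at least $c\,\mathcal R(T)$. The constant $c$ is universal.
\end{theorem}

The proof uses two lemmas that are proved in the Appendix. The first bounds the information that a given loss of reward can buy. The second evaluates the sum in \eqref{eq:defs}.

\begin{lemma}\label{lem:info}
Let $Z_1,\dots,Z_N\sim\Nor(0,I_m)$ be independent, let $u$ be a unit vector, and let $\Pi$ be an orthogonal projection with $\Pi u=0$. Every random index $a$ satisfies
\[
\E\|\Pi Z_a\|^2\le C\Big(m+\sqrt L\;\E\big[\max_iu^\top Z_i-u^\top Z_a\big]\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
If $\rho=v$, then $\mathcal R(T)\asymp s\sqrt L\,\big(\min\{T,m\}+F(m)\big)$.
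\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $R=S(S^\top S)^{-1}$ and $Q=R^\top\Sigma_{xy}R$. Let $Q$ have eigenvalues $\nu_1\le\dots\le\nu_m$ and orthonormal eigenvectors $e_1,\dots,e_m$. Put $k=\lceil m/2\rceil$, so that $k-1\ge m/4$. For $j<k$, choose a unit vector $f_j$ in the span of $e_j$ and $e_{m+1-j}$ with $f_j^\top Qf_j=\nu_k$, and set $f_k=e_k$. These vectors lie in mutually orthogonal invariant subspaces of $Q$. Hence $x^\top Qx=\nu_k\|x\|^2$ on their span $\mathcal E$.

Draw $u$ uniformly from the unit sphere of $\mathcal E$, and let $\mu_*=sRu$. Then $\theta=su$, and $v=\sigma^2+\nu_ks^2$ does not depend on $u$. Rescale the rewards so that $v=1$, and take $\rho=1$ in \eqref{eq:defs}. From now on, expectations include the draw of $u$.

Fix a policy and let $\bar z_t=\E[z_t|\Fil_{t-1}]/c_N$. This function of the history does not depend on $u$. For every unit vector $x$, we have $c_Nx^\top\bar z_t\le\E\max_ix^\top z_i(t)=c_N$, so $\|\bar z_t\|\le1$. (A Bayesian form of this observation is used in~\cite{singhvi}.) With $\alpha_t=\E[u^\top\bar z_t]$, the average regret is
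\[
c_NsH,\qquad\text{where now}\quad H=\sum_{t=1}^T(1-\alpha_t).
\]

Let $\Pi_u$ project onto $\mathcal E\cap u^\perp$. On the sphere, the log-likelihood of the history before time $t$ has gradient $s\Pi_uU_t$. Orthogonality of martingale increments and Lemma~\ref{lem:info}, applied given $u$, bound its second moment:
\[
J_t:=s^2\sum_{\tau<t}\E\|\Pi_uz_\tau\|^2\le Cs^2(mt+LH).
\]
For a fixed history, the function $u\mapsto u^\top\bar z_t$ has spherical gradient $\Pi_u\bar z_t$ and spherical Laplacian $-(k-1)u^\top\bar z_t$. Integrate by parts against the likelihood, and then integrate over histories. This gives
\[
(k-1)\alpha_t=\E\big[(\Pi_u\bar z_t)^\top s\Pi_uU_t\big].
\]
Since $\E\|\Pi_u\bar z_t\|^2\le1-\alpha_t^2$, Cauchy--Schwarz yields $(k-1)^2\alpha_t^2\le(1-\alpha_t^2)J_t$. Therefore,
\begin{equation}\label{eq:vt}
1-\alpha_t\ge\frac{1-\alpha_t^2}{2}\ge\frac{(k-1)^2}{2((k-1)^2+J_t)}\ge c\min\left\{1,\frac{m^2}{s^2(mt+LH)}\right\}.
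\end{equation}

Define $t_0$ by $H=m\sqrt{t_0}/(s\sqrt L)$. For $t\ge t_0$, we have $mt+LH\le mn_t$. By \eqref{eq:vt}, these times contribute at most $CH$ to $F(m)$. The times $t<t_0$ contribute at most $\sum_{t<t_0}m/(s\sqrt{Lt})\le2H$. Thus $H\ge cF(m)$.

It remains to show $H\ge c\min\{T,m\}$. Add the noiseless values $z_\tau^\top u$ to the history. Let $\mathcal V_t$ be spanned by the projections of $z_1,\dots,z_{t-1}$ onto $\mathcal E$, and let $u_t$ be the projection of $u$ onto $\mathcal V_t$. The enlarged history determines $u_t$. By rotational symmetry and induction on $t$, the residual $u-u_t$ is conditionally uniform on a centered sphere in $\mathcal E\cap\mathcal V_t^\perp$. Each round $\tau\le k/4$ therefore increases $\E\|u_\tau\|^2$ by at most $1/(k-\tau+1)\le4/(3k)$. For $t\le1+k/4$, it follows that
\[
\alpha_t=\E[u_t^\top\bar z_t]\le\big(\E\|u_t\|^2\big)^{1/2}\le1/\sqrt3 .
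\]
This proves $H\ge c\min\{T,m\}$. Lemmas~\ref{lem:basic}(a) and~\ref{lem:sum} complete the proof.
\end{proof}

When $\rho\asymp v$ and $b=O(m)$, the two bounds differ only by the factor $\log(2+\chi)$ in the start-up term. This factor is bounded over a wide range, and elsewhere the following initialization removes it. In round $j=1,\dots,m$, select the arm whose vector $z_i(j)$ has the largest $j$th coordinate. Let $Z$ have the selected vectors as rows, and let $r$ be the vector of rewards. Then start Algorithm~\ref{algo} from $V_1=Z^\top Z$ and $\widehat\theta_1=Z^{-1}r$. We call this a \emph{coordinate sweep}; similar sweeps are used in~\cite{rt}.

\begin{cor}\label{cor:1}
Suppose $\kappa^{-1}\le v/\rho\le\kappa$. Then $\Reg(T)\le C\,\mathcal R(T)$ for all $T\ge1$ in each of the following cases.

(i) Algorithm~\ref{algo} is used, $b\le\kappa m$, and $\min\{1,s^2/v\}\log N\le\kappa m$.

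(ii) Algorithm~\ref{algo} is preceded by a coordinate sweep, with no restriction on $m$, $N$, or $s$.
\end{cor}

The proof is in the Appendix. Neither policy uses $T$ or $s$. The condition on $N$ in (i) holds for all signals if $N\le e^{\kappa m}$. It holds for all $N$ if the optimal mean reward $c_Ns$ is at most a constant multiple of $\sqrt{mv}$.

\section{Illustrations}\label{sec:5}

We give two analytical examples. First, let $A=\Sigma_x=\Sigma_y=\Sigma=I_d$ with $d\ge3$, and let $\mu_0=0$ and $\sigma=\rho=1$. This is the unmodified algorithm of~\cite{pf21}, with $s^2=\|\mu_*\|^2/2$, $v=1+s^2$, and $b=2s^2$. By rotational symmetry, its regret depends on $\mu_*$ only through $s$. Theorem~\ref{thm:3} and Corollary~\ref{cor:1}(i) thus give $\Reg(T)\asymp\mathcal R(T)$ at \emph{every} parameter with $0<s^2\le\min\{2,d/L\}$.

The condition $s^2L\le1$ is the usual normalization that keeps the optimal mean reward bounded. Over this class,
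\begin{equation}\label{eq:minimax}
\sup_{\mu_*:\,s^2\log N\le1}\Reg(T)\asymp\min\Big\{T,\sqrt{dT\min\{d,\log N\}}\Big\},
\end{equation}
and no policy has a smaller order. Indeed, the $t$th summand of $s\sqrt L\,F(d)$ is at most $\min\{1,\sqrt{dL/t},d/\sqrt t\}$, and the start-up term is at most $\min\{T,d\}$. This gives the upper bound. For the lower bound, choose $s^2L=\min\{1,d\min\{d,L\}/T\}$. Then $s^2n_T\le2d$, so $F(d)\ge T/2$, and Theorem~\ref{thm:3} applies with $v\asymp1$.

The second example shows that the saturation in $N$ relies on randomization. The greedy policy can fail to achieve it even with exact observations and a correct prior. The proof is in the Appendix.

\begin{theorem}\label{thm:4}
Let $A=\Sigma_x=I_d$, $\Sigma_y=0$, and $\sigma=1$. Let $d$ be a multiple of $8$, let $T$ be a multiple of $d$, and assume $\log N\le\min\{d^2,T\}$. Take $\Sigma=T^{-1}I_d$ and $\|\mu_0\|^2=64d/T$, and draw $\mu_*\sim\Nor(\mu_0,\Sigma)$. The average regret of Algorithm~\ref{algo} is at most $Cd\sqrt T$ for $\rho=1$, and at least $c\sqrt{dT\log N}$ for $\rho=0$.
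\end{theorem}

For $\log N\asymp d^2$, the greedy policy is therefore worse by a factor of order at least $\sqrt d$. This reverses the ranking found in~\cite{singhvi} for a fixed number of arms.

\section{Concluding remarks}\label{sec:6}

We determined the order of the optimal regret in Gaussian partially observable contextual bandits, jointly in the rank, the number of arms, the horizon, and the signal. The asymptotic bound \eqref{eq:old} describes the last of three phases. In the middle phase, Thompson Sampling uses the large pool of arms to learn faster, and its regret per round does not depend on $N$.

Some questions remain. We do not know whether the coordinate sweep is necessary; without it, our start-up term has an additional factor of at most $\log(2+(\log N)/m)$. The lower bound assumes $m\ge3$, and the matching upper bound needs $v$ to be known up to a constant factor. It would also be useful to replace the rank by an effective dimension when $\|\mu_*\|$ is constrained and the singular values of $A$ decay.

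\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Let $M=\max_iY_i$. We use the classical facts that $\E M\asymp\sqrt L$ for $N\ge2$, and that $M/\sqrt L\to\sqrt2$ in probability as $N\to\infty$. For $a=\log_2(\sqrt2N)\in[1,CL]$, Jensen's inequality gives
\[
\E\exp\big(\max_iY_i^2/(4a)\big)\le\big(N\,\E e^{Y_1^2/4}\big)^{1/a}=2.
\]
This proves (a).

For (b), assume $x\ne0$. By \eqref{eq:selected}, the conditional law of $x^\top z_t/(\|x\|^2+L(x^\top w_t)^2)^{1/2}$ is that of
\[
\alpha M/\sqrt{1+L}+\alpha'Y,\qquad \alpha^2+\alpha'^2=1,
\]
where $Y$ is a standard normal independent of $M$. Every sequence of these laws has a subsequence along which $(\alpha,\alpha')$ converges and $N$ is either constant or tends to infinity. In the first case, the weak limit has a density. In the second, it is the law of $\sqrt2\alpha+\alpha'Y$. Neither limit has an atom at zero. If no uniform $\eta$ existed, there would be a sequence of laws giving mass more than $q$ to intervals that shrink to zero. Its subsequential limit would have an atom at zero, a contradiction.

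For (c), the pairs $(M_\tau,\|g_\tau\|^2)$ are independent and identically distributed. Their two components are independent, $\|g_\tau\|^2$ is chi-square with $m-1$ degrees of freedom, and $\|z_\tau\|^2=M_\tau^2+\|g_\tau\|^2$. Chernoff's bound, with (a) and $\E e^{\|g_\tau\|^2/4}\le2^{m/2}$, gives both upper bounds except with probability $2e^{-t}$. By (b), $M_\tau^2\ge\eta(1+L)$ with probability at least $1-q$. By the Paley--Zygmund inequality, $\|g_\tau\|^2\ge(m-1)/2$ with probability at least $1/12$. So $\|z_\tau\|^2\ge c(m+L)$ with probability at least $c$. Hoeffding's inequality for the indicators of these events gives the lower bound.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Put $Y_i=u^\top Z_i$, $M=\max_iY_i$, $y_0=\sqrt{2L}$, and $\gamma=2y_0+1$. Let $\phi$ and $\overline\Phi$ be the standard normal density and upper tail, and define the decreasing function $f(y)=\E e^{-\gamma(y-Y_1)_+}$. For $y\le y_0$, the Mills ratio bound $\phi(y)\le(1+y_+)\overline\Phi(y)$ gives
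\[
f(y)=\overline\Phi(y)+\int_0^\infty e^{-\gamma x}\phi(y-x)\,dx\le\overline\Phi(y)+\frac{\phi(y)}{\gamma-y}\le2\overline\Phi(y).
\]
For $y>y_0$, we have $f(y)\le2\overline\Phi(y_0)\le1/N$. Let $M'=\max_{i\ge2}Y_i$. Then $M-Y_1=(M'-Y_1)_+$ and $\E\overline\Phi(M')=1/N$, so
\[
\E\sum_ie^{-\gamma(M-Y_i)}=N\,\E f(M')\le3 .
\]
The vectors $\Pi Z_i$ are independent of $(Y_1,\dots,Y_N)$. By Jensen's inequality,
\[
\E\Big[\tfrac14\|\Pi Z_a\|^2-\gamma(M-Y_a)\Big]\le\log\E\sum_i\exp\Big(\tfrac14\|\Pi Z_i\|^2-\gamma(M-Y_i)\Big)\le\log\big(3\cdot2^{m/2}\big).
\]
Since $\gamma\le C\sqrt L$, the lemma follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
By scaling, take $\rho=v=1$, and let $f(t)=m/(s^2t+s\sqrt{(m+L)t})$. Since $s\sqrt{mt}\le\max\{m,s^2t\}$, the summands of $F(m)$ are comparable to $\min\{1,f(t)\}$. By monotonicity, $1+F(m)\asymp1+\int_0^T\min\{1,f\}$.

Let $f(t_*)=1$. Then $s^2t_*\le m$, so $m\le2s\sqrt{(m+L)t_*}$ and $f(t)\le2\sqrt{t_*/t}$. Hence $\int_0^{t_*}f\le4t_*$. Treating $T\le t_*$ and $T>t_*$ separately, we get $\int_0^T\min\{1,f\}\asymp\min\{T,\int_0^Tf\}$. Finally,
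\[
\int_0^Tf=\frac{2m}{s^2}\log\Big(1+s\sqrt{\frac T{m+L}}\Big),
\]
and $\min\{T,m\}+\min\{T,a\}\asymp\min\{T,m+a\}$ for all $a\ge0$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:1}}
\begin{proof}
Replacing $\rho$ by $v$ changes $F$ by at most a constant factor. Also, every policy has expected regret at most $2c_Ns$ per round. By Lemma~\ref{lem:sum}, it suffices to prove the bound $Cs\sqrt L\,(m+F(m))$.

In case (i), take $p=m+b\le Cm$ in Theorem~\ref{thm:2}. Then $F(p)\le CF(m)$ and
\[
\chi(p)\le L/n_m\le\min\big\{L/m,\ s\sqrt{L/(\rho m)}\big\}\le C.
\]

In case (ii), the sweep costs at most $2c_Nsm$. The entries of $Z$ are independent, standard normal off the diagonal, and distributed as $M_t$ on it. In particular, $Z$ is almost surely invertible. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(M_t)\le1$. So $Z-c_NI$ is the sum of a standard Gaussian matrix and a diagonal matrix whose entries have second moments at most $2$. The squared operator norm of an $m\times m$ standard Gaussian matrix has mean at most $Cm$~\cite{vershynin}. Hence $\E\|Z-c_NI\|^2\le Cm$, and
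\[
\Prob(\lambda_1<c_N^2/4)\le\Prob(\|Z-c_NI\|>c_N/2)\le C\min\{1,m/L\}.
\]
It follows that $\E\log(2+L/(m+\lambda_1))\le C$. Moreover, $b=\rho^{-1}\|r-Z\theta\|^2$ is independent of $Z$ and has mean at most $\kappa m$. Apply Theorem~\ref{thm:2} given the sweep, with $p=m+b$. Since $\chi(p)\le L/(m+\lambda_1)$ and $F(p)\le(p/m)F(m)$, taking expectations proves the bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:4}}
\begin{proof}
Here $S=I$, $\theta=\mu_*$, $v=1$, and $V_1=TI$. Put $a=\sqrt{d/T}$, so that $\|\mu_0\|=8a$.

For $\rho=1$, the variable $b$ is chi-square with $d$ degrees of freedom, and $\chi\le L/T\le1$. With $p=d+b$, Theorem~\ref{thm:2} gives $\Reg(T)\le Cp(s\sqrt L+\sqrt T)$. Since $\E[ps]\le Cda$ and $a\sqrt L\le\sqrt T$, the average is at most $Cd\sqrt T$.

For $\rho=0$, the decomposition \eqref{eq:selected} holds with $w_t$ the direction of $\widehat\theta_t$, chosen arbitrarily if $\widehat\theta_t=0$. Given $\Fil_{t-1}$, the parameter has law $\Nor(\widehat\theta_t,V_t^{-1})$. Thus $\widehat\theta_t$ is a martingale with $\E\|\widehat\theta_T-\mu_0\|^2\le a^2$. By Doob's inequality, with probability at least $15/16$,
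\begin{equation}\label{eq:doob}
4a\le\|\widehat\theta_t\|\le12a\qquad\text{for all }t\le T.
\end{equation}

Split time into $d/2$ blocks of length $2T/d$, and let $t'$ be the first time in the block of $t$. Orthogonality of increments gives $\sum_{t\le T}\E\|\widehat\theta_t-\widehat\theta_{t'}\|^2\le2Ta^2/d$. Let $\Pi$ project onto the orthogonal complement of the $d/2$ vectors $\widehat\theta_{t'}$. On \eqref{eq:doob},
\[
\tr(\Pi G_T)\le\sum_{t\le T}\Big(\frac{M_t^2\|\widehat\theta_t-\widehat\theta_{t'}\|^2}{8a^2}+2\|g_t\|^2\Big).
\]
The right side has mean at most $CLT/d+2dT\le CdT$. So, with probability at least $3/4$, both \eqref{eq:doob} and $\tr(\Pi V_T)\le CdT$ hold. Since $\Pi$ has rank at least $d/2$, the Courant--Fischer theorem then shows that $V_T$ has at least $d/4$ eigenvalues bounded by $CT$. The same is true of each $V_t\preceq V_T$.

For each $t\le T$, the $\Fil_{t-1}$-measurable event
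\[
\|\widehat\theta_t\|\le12a,\qquad \tr\big((I-w_tw_t^\top)V_t^{-1}\big)\ge\frac{d/4-1}{CT}
\]
therefore has probability at least $3/4$. Condition on a history in this event, and let $\theta^\perp=(I-w_tw_t^\top)\theta$. This is a centered Gaussian vector, so $(\E\|\theta^\perp\|)^2\ge\E\|\theta^\perp\|^2/3\ge ca^2$. Also, $\E\|\theta\|\le13a$. The conditional mean of $\Delta_t$ is
\[
c_N\E\big[\|\theta\|-w_t^\top\theta\big]\ge c_N\E\frac{\|\theta^\perp\|^2}{2\|\theta\|}\ge c_N\frac{(\E\|\theta^\perp\|)^2}{2\E\|\theta\|}\ge ca\sqrt L .
\]
Summing over $t$ gives average regret at least $cTa\sqrt L=c\sqrt{dTL}$.
\end{proof}

\end{document}
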